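# A Short Proof of the Characterization of Integral Cycle Bases for Cyclic Timetabling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cyclic timetabling problems on a connected directed graph $D=(V,A)$ are commonly formulated with one integer variable for each element of a directed cycle basis. Such a formulation is correct for all time bounds if and only if the basis is integral, which in turn holds if and only if its determinant is one. We prove this known result by a single round of three implications, each a few lines long. The proof needs no total unimodularity, no cycle periodicity theorem, and no preparatory lemma on cycle matrices. A parity argument then shows that $|A|-|V|+1$ integer variables are the minimum among all mixed-integer convex descriptions of the periodic tensions that do not depend on the time bounds.

## 1 Introduction and Scope

The standard model for cyclic timetabling is the periodic event scheduling problem (PESP) of Serafini and Ukovich [15]. Its direct mixed-integer formulation has an integer variable for every arc of a constraint graph $D=(V,A)$. A more economical one has an integer variable for every element of a cycle basis, but not every basis may be used.

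The main result of Liebchen [5], building on Liebchen and Peeters [6], says which bases are suitable. They are the *integral* ones, they are recognized by having determinant one, and they encode the problem with the minimal number $|A|-|V|+1$ of integer variables. We give a shorter proof of this result.

**Related Work.** In [5], two lemmata establish that the determinant of a cycle basis is well-defined, using total unimodularity. The determinant criterion is quoted from [6]. Sufficiency of integral bases is derived from the spanning tree formulation by a unimodular change of basis, and necessity is illustrated by an example. For later treatments, see Liebchen and Peeters [7] and the survey of Kavitha et al. [3].

The shortest route that we know from the literature treats two equivalences separately. One relates integrality to the determinant [3, 6]. The other relates integrality to timetabling, through the cycle periodicity property that goes back to Nachtigall [10]; van Lieshout and Lindner [8] give a recent account. Bortoletto, Lindner, and Masing [2, Theorem 2.5] give another proof of sufficiency, which combines a rank computation, Cramer's rule, total unimodularity, and a tensor product.

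**Contribution and Scope.** We place the timetabling property *between* the two algebraic ones:

$$\text{integral}\ \Longrightarrow\ \text{determinant one}\ \Longrightarrow\ \text{correct formulation}\ \Longrightarrow\ \text{integral}.$$

Three implications replace four, and the auxiliary results are no longer needed. In particular, we neither show beforehand that the determinant is independent of the spanning tree, nor that the cycles induced by a tree generate all cycles.

The equivalences are not new, and the single steps use familiar ideas. The first is the usual matrix argument from the determinant criterion [3, 6]. The second uses the normalization along a tree from [15]. The third uses a dual vector, as in the integer version of Farkas' lemma (Schrijver [14]). For related tests on gain graphs, see Rybnikov and Zaslavsky [13] and Kempton, Münch, and Yau [4]. Our contribution is the arrangement, which makes these three steps the entire proof.

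Section 3 contains this proof. Section 4 recovers the remaining determinant statements of [5], on which the proof does not rely. Section 5 proves minimality of the number of integer variables, for which [5] gives no formal lower bound. Here we use the parity idea of Lubin, Vielma, and Zadik [9]. Minimality refers to formulations that work for all time bounds, since particular bounds may permit fewer variables.

## 2 Periodic Scheduling and Cycle Bases

Throughout, $D=(V,A)$ is a finite directed graph whose underlying undirected graph is connected, $k=|A|-|V|+1$, and $T>0$ is the period time. For $\pi\in\mathbb R^V$, define $\nabla\pi\in\mathbb R^A$ by $(\nabla\pi)_a=\pi_j-\pi_i$ for $a=(i,j)$. The set of *periodic tensions* is

$$P:=\{\nabla\pi+Tp \mid \pi\in\mathbb R^V,\ p\in\mathbb Z^A\}.$$

Given time bounds $\ell,u\in\mathbb R^A$, the PESP asks for a vector $x$ with

$$x\in P,\qquad \ell\le x\le u, \tag{1}$$

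possibly minimizing some function of $x$. The timetable is $\pi$, reduced modulo $T$.

**Directed Cycle Bases.** We identify an oriented cycle with its incidence vector $\gamma\in\{-1,0,1\}^A$, which is $1$ on forward arcs and $-1$ on backward arcs. A *directed cycle basis* $\mathcal C$ consists of $k$ oriented cycles such that every oriented cycle is a unique rational linear combination of them. Thus its $|A|\times k$ *cycle matrix* $\Gamma$, which has these cycles as columns, has rank $k$. The basis is *integral* if the coefficients of every oriented cycle are integers.

The formulation associated with $\mathcal C$ is

$$\Gamma^t x=Tz,\qquad z\in\mathbb Z^k,\qquad \ell\le x\le u. \tag{2}$$

The box constraints of Odijk [11] on $z$ follow from (2) by rounding, so adding them changes nothing below.

**Definition 1 (Exact Cycle Basis).** A directed cycle basis is *exact* if $P=\{x\in\mathbb R^A\mid \Gamma^tx\in T\mathbb Z^k\}$.

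Exactness says precisely that (1) and (2) admit the same vectors $x$ for all time bounds. One direction is clear, and for the other take $\ell=u=x$.

**Spanning Trees.** Let $H\subseteq A$ be any spanning tree, and let $N=A\setminus H$ be its set of $k$ co-tree arcs. A subscript $S\subseteq A$ restricts a vector or matrix to the rows in $S$. The proof in Section 3 uses only three observations about graphs.

- **(F1)** Every oriented cycle $\gamma$ satisfies $\gamma^t\nabla\pi=0$, because the sum telescopes.
- **(F2)** For every $x\in\mathbb R^A$, some $\nabla\pi$ agrees with $x$ on $H$. Just fix $\pi$ at a root and extend it along the tree.
- **(F3)** For $a\in N$, let $\phi_a$ be the cycle in $H\cup\{a\}$, oriented along $a$. The matrix $\Phi$ with these columns satisfies $\Phi_N=I$.

By (F1), every oriented cycle $\gamma$ and every $x=\nabla\pi+Tp\in P$ satisfy

$$\gamma^tx=T\gamma^tp\in T\mathbb Z. \tag{3}$$

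## 3 Characterization of Integral Cycle Bases

**Theorem 1 (cf. Liebchen [5], Liebchen and Peeters [6, 7]).** *Let $\mathcal C$ be a directed cycle basis of a connected digraph $D$, with cycle matrix $\Gamma$. Let $N$ be the set of co-tree arcs of any spanning tree $H$, and let $T>0$. The following are equivalent:*

1. *$\mathcal C$ is integral.*
2. *$|\det\Gamma_N|=1$.*
3. *$\mathcal C$ is exact.*

*Proof.* $1\Rightarrow2$. By integrality, $\Phi=\Gamma X$ for some integer matrix $X$. By (F3), the rows in $N$ read $I=\Gamma_NX$. Hence $\det\Gamma_N$ and $\det X$ are integers whose product is one.

$2\Rightarrow3$. By (3), every $x\in P$ satisfies $\Gamma^tx\in T\mathbb Z^k$. Conversely, let $\Gamma^tx=Tz$ with $z\in\mathbb Z^k$. By (F2), we can write $x=\nabla\pi+Tp$ with a real vector $p$ that vanishes on $H$. By (F1),

$$z=\Gamma^tp=(\Gamma_N)^t\,p_N .$$

An integer matrix of determinant $\pm1$ has an integer inverse. So $p$ is an integer vector, and $x\in P$.

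$3\Rightarrow1$. Let $\gamma=\Gamma\lambda$ be an oriented cycle, and fix an index $j$. As $\Gamma$ has rank $k$, some $x\in\mathbb R^A$ solves $\Gamma^tx=Te_j$, where $e_j$ is the $j$-th unit vector. By exactness, $x\in P$. Now (3) yields

$$T\lambda_j=\lambda^t\Gamma^tx=\gamma^tx\in T\mathbb Z,$$

so $\lambda_j$ is an integer. $\square$

The last step shows how any non-integral basis fails. If $\lambda_j\notin\mathbb Z$, the vector $x$ constructed there is not in $P$. For $\ell=u=x$, the instance (1) is then infeasible, although (2) has a solution. Reducing the entries of $x$ modulo $T$ preserves both properties, so the bounds may be chosen in $[0,T)$.

**Formulations with Node Potentials.** A cycle basis can also be used without eliminating $\pi$. In the discussion of inclusion (5) in [5], the vector $p$ is fixed to zero on the tree, and its co-tree part is expressed through the basis:

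$$x=\nabla\pi+Tp,\quad p_H=0,\quad p_N=\Gamma_Nq,\quad q\in\mathbb Z^k,\quad \ell\le x\le u. \tag{4}$$

Here the danger is to lose solutions. The same bases turn out to be suitable.

**Corollary 1.** *Systems (1) and (4) admit the same vectors $x$ for all time bounds if and only if $\mathcal C$ is integral.*

*Proof.* Every solution of (4) solves (1). If $\mathcal C$ is integral, step $2\Rightarrow3$ writes each $x\in P$ as $\nabla\pi+Tp$ with $p$ integer and $p_H=0$, and $q=\Gamma_N^{-1}p_N$ is integer.

If $\mathcal C$ is not integral, then $|\det\Gamma_N|\ne1$, so $\Gamma_NX=I$ has no integer solution. Hence, for some $a\in N$, the unit vector of $a$ is not in $\Gamma_N\mathbb Z^k$. Put the bounds $[T/2,T]$ on $a$, and $[0,0]$ on all other arcs. Then $x=Te_a$ solves (1). In a solution of (4), $\nabla\pi$ would vanish on $H$, so $\pi$ would be constant. This forces $p=e_a$, which is impossible by the choice of $a$. $\square$

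## 4 Matrix-Classification of Directed Cycle Bases

In [5], the determinant of a basis is defined through an arbitrary regular $k\times k$ submatrix of $\Gamma$. We now check that this agrees with the quantity in Theorem 1. Mutual divisibility takes the place of total unimodularity; compare the change-of-basis argument in Bondy and Murty [1, Theorem 12.3].

**Lemma 1 ([5]).** *Let $\Gamma$ be the cycle matrix of a directed cycle basis, and let $S$ be a set of $k$ arcs. Then $\Gamma_S$ is regular if and only if $A\setminus S$ is a spanning tree. All these regular submatrices have the same determinant up to sign.*

*Proof.* For any co-tree $N$, we have $\Phi=\Gamma X$ with $X$ rational, and so $I=\Gamma_NX$. Thus $\Gamma_N$ is regular, and $\Gamma_S\Gamma_N^{-1}=\Phi_S$ is an integer matrix. Hence $\det\Gamma_N$ divides $\det\Gamma_S$. If $S$ is a co-tree as well, we may exchange the roles of $S$ and $N$ to get $\det\Gamma_S=\pm\det\Gamma_N$.

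If the $|V|-1$ arcs outside $S$ do not form a spanning tree, they contain an oriented cycle $\Gamma\lambda$. Then $\lambda\neq0$ and $\Gamma_S\lambda=0$. $\square$

**Definition 2 (Determinant of a Directed Cycle Basis).** The common positive integer $|\det\Gamma_N|$ is denoted by $\det\mathcal C$.

Condition 2 of Theorem 1 thus reads $\det\mathcal C=1$. The first step of its proof also works modulo two, which leads to the other determinant criterion of [5].

**Theorem 2 ([5]).** *A directed cycle basis $\mathcal C$ projects onto a basis of the cycle space over $\mathrm{GF}(2)$ if and only if $\det\mathcal C$ is odd.*

*Proof.* All congruences are modulo two. If $\mathcal C$ projects onto a basis, then $\Phi\equiv\Gamma X$ for some integer matrix $X$. Hence $I\equiv\Gamma_NX$, and $\det\Gamma_N$ is odd.

Conversely, let $d=\det\Gamma_N$ be odd. Then the columns of $\Gamma$ are independent over $\mathrm{GF}(2)$. For every oriented cycle $\gamma=\Gamma\lambda$, the vector $d\lambda=\operatorname{adj}(\Gamma_N)\gamma_N$ is integer, and $\gamma\equiv d\gamma=\Gamma(d\lambda)$. So the columns also generate all cycles over $\mathrm{GF}(2)$. $\square$

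## 5 The Minimal Number of Integer Variables

Particular time bounds may make integer variables unnecessary, as $\ell=u=0$ shows. Minimality therefore concerns formulations that, like (2) and (4), describe $P$ once and then add the constraints $\ell\le x\le u$. We allow any convex constraints and any number of continuous variables.

**Definition 3 (Description of the Periodic Tensions).** A *description with $r$ integer variables* is a convex set $K\subseteq\mathbb R^A\times\mathbb R^s\times\mathbb R^r$, for some $s\geq 0$, such that

$$P=\{x\mid (x,w,z)\in K\text{ for some }w\in\mathbb R^s,\ z\in\mathbb Z^r\}.$$

The following proof applies the argument of the midpoint lemma in [9].

**Theorem 3.** *For a connected digraph $D$ and $T>0$, every description of $P$ has at least $k=|A|-|V|+1$ integer variables. Every integral cycle basis yields a description with exactly $k$, and such a basis exists.*

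*Proof.* By Theorem 1, the equations $\Gamma^tx=Tz$ of an integral basis form a description. The columns of $\Phi$ are the usual strictly fundamental cycle basis. Since $\Phi_N=I$, it is integral by Theorem 1.

Now let $K$ be a description with $r<k$. For each of the $2^k$ subsets $S\subseteq N$, let $x^S$ be $T$ on $S$ and zero elsewhere. Then $x^S\in P$, so we can choose $(x^S,w^S,z^S)\in K$ with $z^S\in\mathbb Z^r$. As $2^r<2^k$, two different sets $S$ and $S'$ satisfy $z^S\equiv z^{S'}\pmod 2$.

The midpoint of the two corresponding points lies in $K$ and has an integer $z$-part. Hence $x=(x^S+x^{S'})/2$ lies in $P$. But $x$ vanishes on $H$, and $x_a=T/2$ for any arc $a$ in exactly one of $S$ and $S'$. So $\phi_a^tx=T/2$, contradicting (3). $\square$

Only points of $[0,T]^A$ occur in this argument. The lower bound therefore holds already for mixed-integer convex formulations of the feasible tensions of the single instance $\ell\equiv0$, $u\equiv T$.

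## 6 Conclusions

For directed cycle bases of a connected digraph, we derived the equivalence of integrality, determinant one, and correctness for all time bounds from three elementary observations. We also showed that no mixed-integer convex description of the periodic tensions has fewer integer variables than an integral basis provides.

Our proofs do not address the heuristics and experiments of [5], nor the complexity of finding a minimum-weight integral cycle basis. Riccardi and Lindner [12] report the latter problem as still open.
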